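# Secret-Sharing Parents: A Tight Worst-Case Limit on Crossover under Graph Edit Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The shortest edit path (SEP) crossover of Qiu and Miikkulainen addresses the permutation problem by aligning two graphs before recombining them. Its advantage over mutation was derived under an assumption on where the parents differ. This paper determines how much of that advantage any operator can guarantee. Progress is measured by edge edit distance to a target on $n$ vertices, with $n$ large and the distances among parents and target at most a small constant times $n^2$. If the better of two parents is at distance $r$, the best worst-case expected improvement over it is $\Theta(r/n^2)$, whatever the other two distances are. Flipping one random entry already attains this order. The same limit holds for any fixed number of parents whose distances form a star, even in cases where three labeled parents would determine the target. Exact fitness feedback does overcome the problem: if arbitrary directed graphs may be evaluated, the optimal worst-case expected number of evaluations needed to reach the target is $\Theta(n^2/\log n)$, as it is for labeled graphs.

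## 1. Introduction

Evolutionary neural architecture search (NAS) represents a network as a directed graph, and one graph has up to $n!$ adjacency matrices. Recombining two matrices entry by entry can therefore destroy structure that the parents share. To avoid this *permutation problem*, Qiu and Miikkulainen (2023) apply a random half of a shortest edit path between the parents. They measure an operator by its expected improvement in graph edit distance (GED) to the optimum. When one parent is $r$ edits from both the optimum and the other parent, their lower bound for the SEP crossover has order $\sqrt r$, against $r/n^2$ for mutation.

That bound assumes that the differences between the aligned parents are uniformly distributed over certain positions. On labeled graphs no such assumption is needed: two equally fit parents at distance $r$ from each other always give uniform crossover an improvement of order $\sqrt r$. One might hope that a better alignment, a better choice of edits, or more parents would give a similar guarantee without labels.

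This paper first shows that they cannot. It constructs acyclic parents on which no operator improves on mutation by more than a constant factor, even with unlimited computation (Theorem 4.2). Second, it shows that on equally fit parents of this kind, at distance $o(n^2)$, almost every edit made by the SEP crossover is harmful (Theorem 4.3). Third, it determines the optimal order of the number of evaluations when the fitness is the exact GED to a target, which is the noise-free fitness of Qiu and Miikkulainen, and all directed graphs may be evaluated (Theorem 4.5).

## 2. Related Work

**Crossover with alignment.** Normalizing one parent against the other was studied by Choi and Moon (2003). Yoon et al. (2012) developed quotient geometric crossovers, including graph matching followed by recombination. The closest result is Theorem 4.11 of Qiu and Miikkulainen (2023), which bounds the improvement of one operator from below under their Assumption 4.10. No earlier upper bound covering all operators is known to the author.

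**Parity gadgets and robust asymmetry.** The construction below combines additive secret sharing with the parity gadgets of Cai, Fürer and Immerman (1992). Versions of these gadgets that survive many edits appear in O'Donnell et al. (2014) and Dahan et al. (2026). Ivanov (2026) uses a parity mechanism to produce graphs with many common vertex-deleted subgraphs. The first step of Lemma A.2 is the usual proof that random graphs are robustly self-ordered (see Goldreich and Wigderson, 2022), and the character sum in Lemma A.1 goes back to Gold (1968). What is needed beyond these tools is control of every possible offspring, against $\Theta(n^2)$ competing alignments, at every distance scale.

**Search with distance queries.** Finding a hidden $N$-bit string from Hamming distances takes $\Theta(N/\log N)$ queries (Erdős and Rényi, 1963; see Doerr, 2018). GED returns only the distance to the nearest of up to $n!$ strings, and the nearest string changes with the query. A bit-by-bit scan still succeeds with $N+1$ queries. Prabhu and Woodruff (2024) recover all of several hidden strings using stronger oracles, but their bounds are superpolynomial for $n!$ strings. Theorem 4.5 applies the Erdős–Rényi tests block by block. Its use of the bound $n!$ is in the spirit of Müller's (1977) edge reconstruction argument.

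## 3. The Secret-Sharing Parents

This section first fixes the distance model and then builds the hard instances.

**Definition 3.1 (Graphs and distances).** A graph is a set of ordered pairs of distinct elements of $[n]$, so it has $N=n(n-1)$ binary entries. Put
$$d(X,Y)=|X\triangle Y|,\qquad \mathrm{GED}(X,Y)=\min_{\pi\in S_n}d(X,\pi Y).$$
A shortest edit path from $X$ to $Y$ flips the entries of $X\triangle\pi Y$ for a minimizing $\pi$.

This is the edge distance of Qiu and Miikkulainen for graphs whose vertices all have the same attribute.

**Definition 3.2 (Profile).** Let $\mu\ge2$. A profile is a tuple $\rho=(\rho_0,\dots,\rho_\mu)$ of nonnegative integers with $\rho_1\le\dots\le\rho_\mu$. Parents $G_1,\dots,G_\mu$ and a target $T$ have profile $\rho$ if
$$\mathrm{GED}(G_i,T)=\rho_0+\rho_i,\qquad \mathrm{GED}(G_i,G_j)=\rho_i+\rho_j\quad(i\ne j).$$
Write $r=\rho_0+\rho_1$ for the distance of the best parent, and $R=\sum_{i=0}^\mu\rho_i$.

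These are the distances between the leaves of a star. For two parents, listed with the better one first, every instance has a profile. Indeed, the triangle inequality makes the $\rho_i$ nonnegative, and $\mathrm{GED}(X,Y)\equiv|X|+|Y|\pmod 2$ makes them integers.

The idea is to place $\mu$ patterns of edges on a symmetric frame. Symmetries can shift the patterns in any way that preserves the sum of their positions. The target depends on this sum. Each parent lacks one pattern, and so carries no information about the sum.

Let $Q=2^k$ be the largest power of two not exceeding $n/(4\mu+4)$, and set
$$\ell=\lceil10^5(\sqrt R+\log_2n)\rceil,\qquad H=\mathbb F_2^k\times\mathbb F_2^k .$$
Assume that $n\ge n_0$ and $R\le cn^2$, where $n_0$ and $c>0$ depend only on $\mu$ and ensure that $\ell\le Q$ and $(2^\mu+1)\ell\le n/2$.

Fix a linear map $\kappa:\mathbb F_2^{\lceil\log_2n\rceil}\to\mathbb F_2^\ell$ under which every nonzero vector has an image of weight at least $\ell/3$. A random linear map fails with probability at most $2ne^{-\ell/18}<1$, by Hoeffding's inequality. Regard $\mathbb F_2^k$ as a subspace of the domain.

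**Definition 3.3 (Frame).** The frame $B$ has four kinds of vertices:

- $\ell$ *anchors*, indexed by $[\ell]$;
- *checks* $(\sigma,s,b)$, where $\sigma\in\{1,2\}$, $s\in[\ell]$, and $b\in\mathbb F_2^\mu$ has even weight;
- *ports* $(\sigma,i,u)$, where $\sigma\in\{1,2\}$, $0\le i\le\mu$, and $u\in\mathbb F_2^k$;
- padding vertices, which bring the total to $n$.

Checks with the same $(\sigma,s)$ form a *class*, as do ports with the same $(\sigma,i)$ and $i\ge1$. Every other non-anchor is a class by itself. Each class receives a different codeword of $\kappa$ as its *tag*. The edges are as follows:

- Anchor $w$ points to every non-anchor whose tag has a 1 in position $w$.
- Check $(\sigma,s,b)$ points to port $(\sigma,i,u)$ when $i\ge1$ and $\kappa(u)_s=b_i$.
- Some pairs of anchors $(w,w')$ with $w<w'$ are edges, as chosen in Lemma A.2.

Take vectors $\tau_{\sigma,i}\in\mathbb F_2^k$ with $\tau_{\sigma,0}=0$ and $\sum_{i=1}^\mu\tau_{\sigma,i}=0$ for both $\sigma$. Move the ports and checks by
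$$(\sigma,i,u)\mapsto(\sigma,i,u+\tau_{\sigma,i}),\qquad(\sigma,s,b)\mapsto\big(\sigma,s,(b_i+\kappa(\tau_{\sigma,i})_s)_{i=1}^\mu\big),$$
and fix all other vertices. These permutations form a group $\Gamma$ of automorphisms of $B$.

**Definition 3.4 (Parents and targets).** For $0\le i\le\mu$, let $E_i$ be the set of pairs of ports $((1,i,u),(2,i,v))$, identified with $H$. Let $F_i\subseteq E_i$ be a set of size $\rho_i$ given by Lemma A.1. For $h\in H^{\mu+1}$, put $F(h)=\bigcup_i(F_i+h_i)$, where each translate lies in its own $E_i$. The parents, and the target with *secret* $g=(g_0,g_1)\in H^2$, are
$$G_i=B\cup\bigcup_{j\notin\{0,i\}}F_j,\qquad T_g=B\cup F(g_0,g_1,0,\dots,0).$$

The images of $T_g$ under $\Gamma$ are exactly the graphs $B\cup F(h)$ with $h$ in
$$\Omega_g=\{h:\ h_0=g_0,\ h_1+\dots+h_\mu=g_1\}.$$

## 4. Theoretical Analysis

Section 4.1 bounds the improvement of every operator, and Section 4.2 treats the SEP crossover. Section 4.3 compares these results with the labeled setting. Section 4.4 turns to complete search algorithms. Lemmas and proofs are in Appendix A. Throughout, $x^+=\max(x,0)$ and $g$ is uniform on $H^2$.

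### 4.1 Expected Improvement with Any Crossover

**Definition 4.1 (Best guaranteed improvement).** An operator is any randomized map from $\mu$ graphs on $[n]$ to an offspring $Z$ on $[n]$. It may depend on the profile, so it knows each parent's distance to the target. Define
$$\mathrm{EI}^*(n,\rho)=\sup_{\text{operators}}\ \min_{\text{instances with profile }\rho}\ \mathbb E\,\big(r-\mathrm{GED}(Z,T)\big)^+ .$$

**Theorem 4.2 (Limit on every operator).** Fix $\mu\ge2$. There are $c,C,n_0>0$ such that the following holds for all $n\ge n_0$ and all profiles with $R\le cn^2$. The graphs of Definition 3.4 are acyclic, have at most $Cn(\sqrt R+\log n)$ edges, and have profile $\rho$ for every $g$. Every graph $X$ on $[n]$ satisfies
$$\mathbb E_g\big(r-\mathrm{GED}(X,T_g)\big)^+\le C\,\frac rN .$$
Consequently,
$$\frac rN\le\mathrm{EI}^*(n,\rho)\le C\,\frac rN,$$
and the lower bound is guaranteed by flipping one uniformly random entry of the best parent.

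Qiu and Miikkulainen measure improvement over a designated parent, which may have distance $r'>r$. On these instances that measure is at most $r'-r+Cr/N$, of which $r'-r$ is obtained by copying the best parent.

### 4.2 Expected Distance with the SEP Crossover

**Theorem 4.3 (Loss at midpoints).** In Theorem 4.2, let $\mu=2$ and $\rho_1=\rho_2\ge1$. Let $Z$ result from applying any half of the edits of any shortest edit path between the parents. Then, for an absolute constant $C'$,
$$r+\rho_1-C'\rho_1^2/N\ \le\ \mathbb E_g\,\mathrm{GED}(Z,T_g)\ \le\ r+\rho_1 .$$

The offspring is $\rho_1$ edits from a parent, so $r+\rho_1$ is the worst distance it could have. In particular, if $\rho_0=0$ and $r=o(n^2)$, the SEP crossover multiplies the distance to the target by $2-o(1)$ in expectation, however it breaks ties.

### 4.3 Comparisons based on Theory

**Proposition 4.4 (Labeled parents).** Replace GED by $d$ in Definitions 3.2 and 4.1.

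1. If $\mu=2$ and $\rho_1=\rho_2$, uniform crossover has expected improvement at least $\sqrt{\rho_1}/4$.
2. If $\mu=3$ and $\rho_0=0$, the entrywise majority of the parents is the target.

For parents at distance $r$ from the target, in the range of Theorem 4.2, the best guarantees therefore compare as follows.

| Parents | Labeled | Unlabeled |
|---|---|---|
| Two, at distance $r$ from each other ($r$ even) | $\Omega(\sqrt r)$ | $\Theta(r/n^2)$ |
| Three, at pairwise distance $2r$ | $r$ | $\Theta(r/n^2)$ |

The gap is caused entirely by the loss of labels. Deleting patterns $0$ and $i$ from $T_g$ gives a copy of $G_i$, and these copies have profile $\rho$ under $d$ as well.

In the first row, the bound of Qiu and Miikkulainen has order $\sqrt r$. Their distributional assumption thus cannot be replaced by a condition on the three distances in this range, for their operator or for any other.

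### 4.4 Effect of Fitness Feedback

Suppose that an algorithm starts from the secret-sharing parents with $r\ge1$, and learns only whether each offspring beats the best parent. Theorem 4.2 and a union bound show that it needs $\Omega(n^2/r)$ offspring for a constant chance of one improvement. An algorithm that uses the exact fitness values can, however, match the optimal rate for labeled graphs over a complete run.

**Theorem 4.5 (Optimal number of evaluations).** Let $T$ be an unknown graph on $[n]$. Suppose that evaluating any graph $X$ on $[n]$, acyclic or not, returns $\mathrm{GED}(X,T)$ exactly.

1. A randomized algorithm always evaluates a graph isomorphic to $T$, and uses $O(n^2/\log n)$ evaluations in expectation for every $T$.
2. Every algorithm needs $\Omega(n^2/\log n)$ expected evaluations to do so for some acyclic $T$.

## 5. Discussion and Future Work

These results do not contradict the conditional theorem or the experiments of Qiu and Miikkulainen. They are worst-case and asymptotic, and their constants are far too large to say anything about cells with 7 or 12 vertices. They show that a guarantee for crossover has to use more than the distances among parents and target. The hard parents have many optimal alignments that lead to different targets, so a condition excluding such ambiguity is a natural candidate.

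Theorem 4.5 counts evaluations only, and makes no claim about computation time or noisy fitness. Open directions include: (1) hard parents of bounded degree; (2) the correct dependence on the number of parents, since the constant $C$ obtained here is exponential in $\mu$; and (3) the number of evaluations needed when only acyclic graphs may be evaluated.

## 6. Conclusion

For two parents, and for any fixed number of parents with star-shaped distances, the best improvement that recombination can guarantee has the same order as that of mutation. This holds at all distances up to a small constant times $n^2$. With exact GED evaluations of arbitrary directed graphs, however, the loss of labels changes the worst-case cost of a complete search by at most a constant factor.

## A. Appendix

### A.1 Lemmas with Proof Details

**Lemma A.1 (Patterns that are hard to guess).** For every integer $0\le\nu\le Q^2/16$ there is a set $F\subseteq H$ of size $\nu$ such that:

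1. each value of either coordinate occurs in at most $6\sqrt\nu$ elements of $F$;
2. for every nonempty $A\subseteq H$, at most $256\nu/|A|$ shifts $h$ satisfy $|A\cap(F+h)|>|A|/2$.

*Proof.* Assume $\nu\ge1$. Put $j=\max(2,\lceil\log_2\nu\rceil)$ and $m=\min(j,2k-j)$. Then $\nu\le2^j\le4\nu$ and $m\ge2$. Choose an $\mathbb F_2$-linear surjection $\lambda:\mathbb F_{2^j}\to\mathbb F_2^m$, and let
$$S=\{(x,\lambda(x^3)):x\in\mathbb F_{2^j}\}\subseteq H'=\mathbb F_{2^j}\times\mathbb F_2^m .$$
If $j\ge k$, identify $H'$ linearly with $H$. Otherwise, embed each factor linearly in $\mathbb F_2^k$. It suffices to prove both bounds for $S$, since they pass to any subset $F$ of size $\nu$.

The sum over $S$ of a nontrivial character of $H'$ has the form $\sum_x(-1)^{\mathrm{tr}(\alpha x+\beta x^3)}$ with $(\alpha,\beta)\neq(0,0)$. It vanishes if $\beta=0$. Otherwise its square is at most
$$\sum_y\Big|\sum_x(-1)^{\mathrm{tr}(\beta x^2y+\beta xy^2)}\Big|=\sum_y\Big|\sum_x(-1)^{\mathrm{tr}(x^2(\beta y+\beta^2y^4))}\Big|\le4\cdot2^j,$$
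because $\beta y+\beta^2y^4$ has at most four roots.

For (1), if $j<k$ then $\lambda$ is bijective, and each coordinate value occurs at most three times. If $j\ge k$, fixing a coordinate gives a coset of a subgroup of index $Q$. Expanding its indicator in characters bounds its intersection with $S$ by $2^j/Q+2\cdot2^{j/2}\le3\cdot 2^{j/2}\le6\sqrt\nu$.

For (2), let $y(h)=|A\cap(S+h)|$, and let $\bar y(h)$ be the mean of $y$ on the coset $h+H'$. Then $\bar y(h)\le2^{-m}|A|\le|A|/4$. Parseval's identity on each coset gives
$$\sum_h(y(h)-\bar y(h))^2\le4\cdot2^j|A|\le16\nu|A|.$$
Each $h$ with $y(h)>|A|/2$ contributes at least $|A|^2/16$ to this sum. ∎

**Lemma A.2 (Approximate symmetries of the frame).** The edges between anchors can be chosen so that every permutation $\pi$ with $L:=d(B,\pi B)\le\ell^2/800$ differs from some $\gamma\in\Gamma$ on at most $80L/\ell$ vertices.

*Proof.* Call an ordered pair $e$ a *mismatch* if exactly one of $e$ and $\pi(e)$ lies in $B$. There are $L$ mismatches.

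*Anchors.* Include each pair of anchors $(w,w')$ with $w<w'$ independently with probability $1/2$. Fix the restriction of $\pi$ to the anchors, and suppose that it moves $j\ge1$ of them. At least $j(\ell-1)/2$ of these pairs $e$ satisfy $\pi(e)\ne e$. Joining $e$ to $\pi(e)$ defines a graph of maximum degree at most two on them. Hence they contain a subset $P$ of size at least $j\ell/7$ with $P\cap\pi P=\emptyset$.

Given all entries outside $P$, the number of mismatches in $P$ is $\mathrm{Bin}(|P|,1/2)$. It is less than $j\ell/28$ with probability at most $e^{-j\ell/56}$. There are at most $n^{2j}$ such restrictions, and $\sum_{j\ge1}n^{2j}e^{-j\ell/56}<1$. So the edges can be fixed in such a way that every $\pi$ moves at most $28L/\ell$ anchors.

*Classes.* Call a vertex *bad* if it is a moved anchor, is a non-anchor sent to an anchor, or lies in at least $\ell/10$ mismatches. The number of bad vertices is at most
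$$(28+28+20)L/\ell\le80L/\ell\le\ell/10 .$$
A good non-anchor $v$ stays in its class. Otherwise the tags of $v$ and $\pi(v)$ would differ at $\ell/3-\ell/10>\ell/10$ or more fixed anchors, each of which gives a mismatch containing $v$.

*Ports.* Fix $\sigma$ and $i\ge1$. Suppose that two good ports of this class are shifted by $\tau$ and $\tau'$. For all but at most $3\ell/10$ indices $s$, the check $(\sigma,s,0)$ is good and forms no mismatch with either port. If its image is $(\sigma,s,b')$, the adjacency rule gives $\kappa(\tau)_s=b'_i=\kappa(\tau')_s$. Thus $\kappa(\tau+\tau')$ has weight below $\ell/3$, so $\tau=\tau'$. Call the common shift $\tau_{\sigma,i}$.

*Checks.* Let a good check $(\sigma,s,b)$ have image $(\sigma,s,b')$. Since $Q\ge\ell$, each class $(\sigma,i)$ contains a good port that forms no mismatch with it. Therefore $b_i'=b_i+\kappa(\tau_{\sigma,i})_s$ for every $i\geq 1$. Both $b$ and $b'$ have even weight, so $\kappa(\sum_i\tau_{\sigma,i})_s=0$. This holds for at least $9\ell/10$ indices $s$, and hence $\sum_i\tau_{\sigma,i}=0$.

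These shifts define an element of $\Gamma$ that agrees with $\pi$ on every good vertex. ∎

For $K\subseteq[n]$, let $d_K(X,Y)$ count the pairs of $X\triangle Y$ that meet $K$. Given $\pi$ and $\gamma$ as in Lemma A.2, let $J$ be the image of $\{v:\pi(v)\ne\gamma(v)\}$, which is the same under both maps. For every graph $Y$, the graphs $\pi Y$ and $\gamma Y$ agree on all pairs that avoid $J$. Since $\gamma B=B$,
$$d_J(B,\pi B)=L\ge\ell|J|/80. \tag{1}$$
Put $\theta=\ell/640$ and $D=6\sqrt R$, so that $D\le\theta/8$. By Lemma A.1, each vertex lies in at most $D$ pairs of any $F(h)$. Note also that $4R\le\ell^2/800$.

**Lemma A.3 (Optimal alignments).** Let $Y=B\cup A$ and $Y'=B\cup A'$, where $A\subseteq F(h)$ and $A'\subseteq F(h')$ for some $h,h'$. Then every $\pi$ minimizing $d(Y,\pi Y')$ belongs to $\Gamma$.

*Proof.* The minimum is at most $d(Y,Y')\le2R$, so $d(B,\pi B)\le4R$. Take $\gamma$ and $J$ as above. By (1),
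$$d_J(Y,\pi Y')\ge(\ell/80-2D)|J|,\qquad d_J(Y,\gamma Y')\le2D|J|.$$
The two alignments have equal cost on pairs that avoid $J$. Since $\ell/80>4D$, optimality forces $J=\emptyset$. ∎

**Lemma A.4 (Arbitrary offspring).** For every graph $X$ there are sets $A_i\subseteq E_i$, not depending on $g$, such that whenever $\mathrm{GED}(X,T_g)<r$,
$$\mathrm{GED}(X,T_g)\ge\min_{h\in\Omega_g}\sum_{i=0}^\mu|A_i\triangle(F_i+h_i)| .$$

*Proof.* Relabel $X$ so that $d(X,B)=\mathrm{GED}(X,B)$. Let $W$ be the set of vertices that lie in at least $\theta$ pairs of $X\triangle B$. Let $A_i$ consist of the pairs of $X\cap E_i$ that avoid $W$, and put $A=\bigcup_iA_i\subseteq X\triangle B$.

Suppose that $d(X,\pi T_g)=\mathrm{GED}(X,T_g)<r\le R$. Then $d(X,B)\le d(X,\pi B)\le2R$, so $d(B,\pi B)\le4R$. Take $\gamma$ and $J$ as above, and write $\gamma T_g=B\cup F(h)$ with $h\in\Omega_g$. Put $K=J\cup W$ and $m=d_K(X,\pi B)$.

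The graphs $B$ and $\pi B$ agree on pairs that avoid $K$. The choice of labeling therefore gives $d_K(X,B)\le m$. It follows that
$$m\ge\theta|W|/2,\qquad 2m\ge d_K(B,\pi B)\ge\ell|J|/80 .$$
Averaging the two lower bounds on $m$ yields
$$m\ge\theta|W|/4+2\theta|J|\ge2D|K|+\theta|J| .$$
Hence
$$d_K(X,\pi T_g)\ge m-D|K|\ge D|K|+\theta|J|\ge d_K(A,F(h)).$$
For the last step, at most $D|K|$ pairs of $F(h)$ meet $K$. A pair of $A$ that meets $K$ must meet $J\setminus W$, and there are at most $\theta|J|$ such pairs.

On pairs of $\bigcup_iE_i$ that avoid $K$, the graph $X$ agrees with $A$, and $\pi T_g$ agrees with $F(h)$. Both $A$ and $F(h)$ lie inside $\bigcup_iE_i$. Adding the two contributions gives $d(X,\pi T_g)\ge d(A,F(h))$. ∎

For the last lemma, view graphs as strings in $\{0,1\}^N$. Let $\mathcal S=\{\pi T:\pi\in S_n\}$ and $f(x)=\min_{z\in\mathcal S}d(x,z)$, and let $\mathcal N(x)$ be the set of minimizers.

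**Lemma A.5 (Nearest encodings).**

1. If $f(y)=f(x)-d(x,y)$, then $\mathcal N(y)\subseteq\mathcal N(x)$, and every $z\in\mathcal N(y)$ agrees with $y$ wherever $x$ and $y$ differ.
2. If $z\in\mathcal N(x)$ and $y$ is obtained by copying some entries of $z$ into $x$, then $z\in\mathcal N(y)$ and $f(y)=f(x)-d(x,y)$.

*Proof.* In (1), we have $f(x)\le d(x,z)\le d(x,y)+d(y,z)=f(x)$, and the two equalities give the two claims. In (2), we have $d(y,z)=f(x)-d(x,y)\le f(y)$, where the inequality is the triangle inequality. ∎

### A.2 Theorems with Proof Details

**Proof of Theorem 4.2.** All edges go forward in the order anchors, checks, ports with $\sigma=1$, ports with $\sigma=2$, padding. So the graphs are acyclic. Each has at most $(2^\mu+1)\ell n+R$ edges.

By Lemma A.3, their distances can be computed over $\Gamma$. Every such alignment of $G_i$ and $G_j$ costs $\rho_i+\rho_j$ on $E_i\cup E_j$, and the identity costs nothing elsewhere. Every such alignment of $G_i$ and $T_g$ costs $\rho_0+\rho_i$ on $E_0\cup E_i$. The element $h\in\Omega_g$ with $h_j=0$ for $j\notin\{0,i\}$ costs nothing elsewhere. Thus the profile is $\rho$.

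Fix $X$, take the sets $A_i$ of Lemma A.4, and define for $x\in H$
$$\psi_i(x)=|A_i\triangle(F_i+x)|,\qquad\varphi_i(x)=\rho_i-\psi_i(x)=2|A_i\cap(F_i+x)|-|A_i| .$$
Since $\varphi_i\le|A_i|$, Lemma A.1(2) gives
$$\sum_{x\in H}\varphi_i(x)^+\le256\rho_i. \tag{2}$$
Lemma A.4 gives
$$\big(r-\mathrm{GED}(X,T_g)\big)^+\le\varphi_0(g_0)^++\sum_{h\in\Omega_g}\Big(\rho_1-\sum_{i=1}^\mu\psi_i(h_i)\Big)^+ .$$
The sum over $h$ vanishes if $\rho_1=0$. Otherwise, a positive term has $\psi_i(h_i)<\rho_1\le\rho_i$ for all $i\ge1$, and is at most
$$\rho_1\Big(1-\sum_{i=1}^\mu\frac{\psi_i(h_i)}{\rho_i}\Big)\le\rho_1\prod_{i=1}^\mu\Big(1-\frac{\psi_i(h_i)}{\rho_i}\Big)=\rho_1\prod_{i=1}^\mu\frac{\varphi_i(h_i)^+}{\rho_i}.$$
As $g_1$ ranges over $H$, each tuple $(h_1,\dots,h_\mu)$ occurs exactly once. The sum of the products therefore factors, and (2) yields
$$\mathbb E_g\big(r-\mathrm{GED}(X,T_g)\big)^+\le\frac{256\rho_0+256^\mu\rho_1}{Q^2}\le\frac{256^\mu r}{Q^2}.$$
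Since $Q>n/(8\mu+8)$, this is at most $Cr/N$.

The parents do not depend on $g$, so neither does the distribution of an operator's offspring. Averaging over that distribution shows that some $g$ gives expected improvement at most $Cr/N$.

Conversely, in any instance, a random flip of $G_1$ hits one of the $r$ mismatches of a fixed optimal alignment with $T$ with probability $r/N$. It then lowers the distance by one. ∎

**Proof of Theorem 4.3.** The upper bound is the triangle inequality. For the lower bound, assume by symmetry that the path starts at $G_1$. By Lemma A.3, it deletes $F_2$ and inserts a translate of $F_1$. Applying half of the edits gives $Z=B\cup A_1\cup A_2$, where $A_1$ lies in that translate, $A_2\subseteq F_2$, and $|A_1|=|A_2|=:a$.

Put $y_i(x)=|A_i\cap(F_i+x)|$. Lemma A.3 applies to $Z$ and $T_g$, so
$$\mathrm{GED}(Z,T_g)=r+\rho_1-2\max_{h_1+h_2=g_1}\big(y_1(h_1)+y_2(h_2)-a\big).$$
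If $a=0$, the maximum is zero. Otherwise, since $y_i\le a$,
$$y_1+y_2-a\le\mathbf 1[y_1>a/2]\,y_2+\mathbf 1[y_2>a/2]\,y_1 .$$
We have $\sum_xy_i(x)=a\rho_1$. By Lemma A.1(2), the right-hand side therefore sums to at most $512\rho_1^2$ over all $(h_1,h_2)$. The expected maximum is thus at most $512\rho_1^2/Q^2$, and $Q>n/24$. ∎

**Proof of Proposition 4.4.** In (1), both parents are wrong on $\rho_0$ entries, and exactly one is wrong on each of $2\rho_1$ further entries. The offspring has distance $\rho_0+\mathrm{Bin}(2\rho_1,1/2)$. Its expected improvement is $\frac{\rho_1}2\binom{2\rho_1}{\rho_1}4^{-\rho_1}\ge\sqrt{\rho_1}/4$. In (2), the distances force the three sets $G_i\triangle T$ to be pairwise disjoint. ∎

**Proof of Theorem 4.5.** Assume that $n$ is large.

*Lower bound.* There are at least $2^{N/2}/n!$ isomorphism classes of acyclic graphs. Choose one uniformly. Each evaluation has at most $N+1$ outcomes, so the first $m$ queries of a deterministic algorithm come from a fixed set of at most $(N+1)^m$ graphs. For $m=\lfloor N/(4\log_2(N+1))\rfloor$, its success probability is at most $2^{-N/4}n!=o(1)$. Averaging over random seeds proves (2).

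*Algorithm.* Put
$$s=n\ln n\ge\ln|\mathcal S|,\qquad t=\lfloor\sqrt{N/s}\rfloor,\qquad q=1+\lceil8t/\log_2t\rceil .$$
Split the entries into $M=\lfloor N/t\rfloor$ blocks of size $t$, followed by a remainder. To *scan* a set of entries, flip each in turn and keep the flip exactly when $f$ decreases.

Start from a uniformly random string $x=\xi$ and evaluate it. For $j=1,\dots,M$, write $x[u]$ for $x$ with block $j$ replaced by $u$, and proceed as follows.

1. Draw independent uniform $u_1,\dots,u_q\in\{0,1\}^t$, and evaluate each $x[u_i]$.
2. If exactly one $v\in\{0,1\}^t$ makes $f(x[u_i])-d(u_i,v)$ independent of $i$, evaluate $y=x[v]$.
3. Accept $y$ as the new $x$ if no position is constant across the $u_i$, and $f(y)=f(x')-d(x',y)$ for every $x'\in\{x,x[u_1],\dots,x[u_q]\}$.
4. If no $y$ was accepted, scan the block.

Finally, scan the remainder.

*Correctness.* The set $\mathcal N(x)$ only shrinks, and all its members agree with $x$ on the entries processed so far. For an accepted block this follows from Lemma A.5(1), since at each position some $u_i$ differs from $v$. The same statement covers a kept flip. If a flip is rejected, Lemma A.5(2) shows that no member of $\mathcal N(x)$ disagrees with $x$ there. So the final string $z^*$ belongs to $\mathcal S$, and it belongs to $\mathcal N(x)$ throughout the run.

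*Separating tests.* Call $(u_1,\dots,u_q)$ *separating* if, for every nonzero $\delta\in\{-1,0,1\}^t$, the numbers $\langle u_i,\delta\rangle$ are not all equal. In that case no position is constant, and at most one $v$ fits step 2. If $\delta$ has $w$ nonzero entries, each value of $\langle u_i,\delta\rangle$ has probability at most $\min(1/2,w^{-1/2})$. Splitting at $w=\sqrt t$, the probability that the tests are not separating is at most
$$(2t+1)^{\sqrt t}\,2^{-(q-1)}+3^t\,t^{-(q-1)/4}\le1/t .$$

*Changes of the nearest encoding.* Fix $z\in\mathcal S$. Let $x^j$ agree with $z$ on the blocks before $j$ and with $\xi$ elsewhere. Call block $j$ *spoiled for $z$* if $z\notin\mathcal N(x^j[u_i])$ for one of its tests. Let $\beta(z)$ be the number of such blocks.

For $z=z^*$, the string $x^j$ is the actual state at the start of block $j$. If the tests are separating and the block is not spoiled for $z^*$, step 2 finds the $j$th block of $z^*$. Step 3 then accepts it by Lemma A.5(2). It remains to bound $\mathbb E\,\beta(z^*)$, taking into account that $z^*$ depends on all the random choices.

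Again fix $z$. For $j\le M+1$, let $\mathcal E_j$ be the event $z\in\mathcal N(x^j)$. It depends only on the entries of $\xi$ after block $j-1$, and Lemma A.5(2) gives $\mathcal E_j\subseteq\mathcal E_{j+1}$. Let $\xi_{>j}$ denote the entries after block $j$, and put $p_j=\Pr(\mathcal E_j\mid\xi_{>j})$. Define
$$W_j=\frac{\mathbf 1[\mathcal E_j]}{p_jp_{j+1}\cdots p_M},$$
with value zero off $\mathcal E_j$. On $\mathcal E_j$, all the factors are positive. Since $W_{j+1}$ is a function of $\xi_{>j}$, we have $\mathbb E(W_j\mid\xi_{>j})\le W_{j+1}$. Hence $\mathbb E\,W_1\le\mathbb E\,W_{M+1}\le1$.

Given $\xi$, the blocks are spoiled for $z$ independently, with probabilities $1-p_j^q$. For $0<p\le1$,
$$1+\frac{1-p^q}{q}\le2-p\le\frac1p .$$
Therefore
$$\mathbb E\big[\mathbf 1[z\in\mathcal N(\xi)]\,(1+1/q)^{\beta(z)}\big]\le\mathbb E\,W_1\le1 .$$
Sum this over $z\in\mathcal S$. Because $z^*\in\mathcal N(\xi)$, the result is $\mathbb E(1+1/q)^{\beta(z^*)}\le e^s$. Jensen's inequality gives $\mathbb E\,\beta(z^*)\le s/\ln(1+1/q)\le2qs$.

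*Cost.* The expected number of scanned blocks is at most $M/t+2qs$. Since $t^2s\le N$, the expected number of evaluations is at most
$$1+M(q+1)+t\,(M/t+2qs)+t=O(N/\log t)=O(n^2/\log n).\qquad∎$$
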